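# Self-Induced Clipping in Variational Log-Density-Ratio Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Gaussian location model with dimension $m$ and signal strength $s$, the analysis of [1] gives two different scales for the variational log-density-ratio estimator. It exists with about $me^{s/2}$ reference observations, but its first-order risk is small only beyond $me^{s}$. We determine what happens in between. For arbitrary features with sub-exponential tails, we prove a finite-sample expansion showing that the estimator clips its own importance weights, through the Lambert function, at the ratio of sample size to dimension. This gives a necessary and sufficient condition for consistency in any dimension: for a well-specified model with log-concave $q$, the condition is that $m/n_p\to0$ and $(m/n_q)\,dp/dq\to0$ in $p$-probability. In the Gaussian model, the risk has three phases, which we compute with exact constants, and the first-order formula holds in only one of them. The transition to consistency occurs at $n_q=m\exp(s/2+t\sqrt s)$, with an explicit limiting risk profile in $t$. In this window, the error is asymptotically a deterministic bias.

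## 1 Introduction

The variational estimator of a log-density ratio maximizes an empirical lower bound on the Kullback–Leibler (KL) divergence $D(p\|q)$ [3]. With affine potentials, the same optimization problem defines log-linear KL importance estimation [4], entropy balancing [5], and Monte Carlo maximum likelihood [6]. It contains an empirical average of exponentials, whose variance is commonly held responsible for its failure when $p$ and $q$ are far apart.

Bach [1] analyzes this estimator in the model
$$q=\mathcal N(0,I),\qquad p=\mathcal N(\Delta,I),\qquad \Delta\in\mathbb R^m,\qquad s=\|\Delta\|^2,$$
with $s$ fixed and aspect ratios $\alpha_p=m/n_p$ and $\alpha_q=m/n_q$. The unregularized risk is $\frac12(\alpha_p+e^s\alpha_q)$ to first order [1, Section 5.1]. However, the estimator exists as soon as $s+\alpha_p$ is below a threshold equivalent to $2\log(1/\alpha_q)$ [1, Section 4.2]. For large $s$, this leaves an exponentially wide range
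$$me^{s/2}\ll n_q\ll me^{s},$$
in which the estimator should exist while the risk formula diverges. Is the estimator accurate in this range?

We show that it is, outside a narrow window at the lower end, and for a reason that is not specific to Gaussian data. In dimension $m$, the fitted potential can be lowered by one unit at a given observation by moving the parameter a distance of only $m^{-1/2}$. The estimator uses this freedom to suppress every observation whose density ratio exceeds $n_q/m$. What matters is therefore the mass that $p$ puts on the suppressed region, and the variance of the ratio can be arbitrarily large.

**Contributions.** Section 3 gives the main results: a finite-sample expansion with clipped weights (Theorem 1), which allows a ridge penalty and misspecification, and a necessary and sufficient condition for consistency (Theorem 2). Section 4 treats the Gaussian model with growing signal, giving exact risks in three phases (Theorem 3) and the critical profile (Theorem 4). Section 5 draws the consequence for the comparison with the spectral estimator of [2].

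### 1.1 Related work

**Density-ratio estimation.** Analyses in growing dimension, such as [7, 8], assume bounded ratios or overlap conditions, and the limits in [1] are for fixed $s$. Existence of the estimator is a convex-hull condition [9], whose sample complexity is determined by the Tukey depth up to a factor of order $m$ [10]. These existence results do not control the error. For logistic regression, sharp dependence on signal strength is obtained in [11].

**Importance sampling.** With a *known* ratio, a scalar integral requires roughly $e^{D(p\|q)}$ samples [12]. Sharper characterizations use truncated means of the ratio [13], or the condition $n^{-1}dp/dq\to0$ in $p$-probability, due to Beh et al. and recalled in [14, Lemma 2.1]. Theorem 2 shows that learning the ratio replaces $n$ by $n/m$ in this condition. Explicit truncation of weights goes back at least to [15]. Importance-weighted covariance matrices are shown in [16], in a Gaussian model, to diverge when the largest sampled ratio is much larger than $n/m$. Such a matrix is our empirical Hessian at the true parameter, which is why we expand around a different point.

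**Proof techniques.** Leave-one-out predictions and proximal maps are standard in proportional asymptotics [17, 18], and the Lambert function already solves the scalar equation of [1]. We use them to build an explicit approximate minimizer, valid for any relation between dimension, sample size and signal. The curvature bound follows the truncation idea of [19]. The stable limit in Theorem 3(c) is that of the random energy model [20].

## 2 Problem setup

### 2.1 Samples and variational estimator

Let $p$ and $q$ be distributions on $\mathbb R^m$; a general feature map is covered by taking the distributions of the features. We observe independent samples $x_1,\dots,x_{n_p}\sim p$ and $y_1,\dots,y_n\sim q$, with $n=n_q$. We write $\mu_p$ for the mean of $p$ and $\hat\mu_p$ for its empirical version. For $\tau\ge0$, the estimator $\hat v(x)=\hat\theta^\top x+\hat c$ minimizes
$$\frac1n\sum_{j=1}^ne^{v(y_j)}-v(\hat\mu_p)+\frac\tau2\|\theta\|^2\tag{1}$$
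over affine potentials $v(x)=\theta^\top x+c$.

Its population counterpart $v_\tau(x)=\theta_\tau^\top x+c_\tau$ is defined by the stationarity equations: $p_\tau=e^{v_\tau}q$ is a probability distribution with mean $\mu_\tau=\mu_p-\tau\theta_\tau$. We set
$$H=\operatorname{Cov}(p_\tau)+\tau I,\qquad z(x)=\big(1,\,H^{-1/2}(x-\mu_\tau)\big)\in\mathbb R^{m+1}.$$

**Assumption 1 (Sub-exponential features).** *The potential $v_\tau$ exists, $H\succ0$, and for some $K\ge2$ and all unit vectors $u$, $\mathbb E_{p_\tau}[e^{|u^\top z|/K}]\le K$.*

This assumption does not restrict the distance between $p_\tau$ and $q$. If $q$ is log-concave, so is $p_\tau$, and Borell's lemma [21] gives the moment bound with a universal $K$. Throughout, $C$ denotes constants depending only on $K$.

We write $v=v_\tau+u^\top z$, $z_j=z(y_j)$ and $w_j=e^{v_\tau(y_j)}/n$. Up to an additive constant, Eq. (1) is
$$F(u)=\sum_{j=1}^nw_je^{u^\top z_j}-b^\top u+\frac12u^\top\Lambda u.\tag{2}$$
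Here $\Lambda=\operatorname{Diag}(0,\tau H^{-1})$ and $b=e_0+\varepsilon_p$, where $e_0=(1,0)$ and $\varepsilon_p=(0,H^{-1/2}(\hat\mu_p-\mu_p))$. We have $\mathbb E_{p_\tau}[z]=e_0$ and $\mathbb E_{p_\tau}[zz^\top]+\Lambda=I$. The minimizer of $F$ is denoted $\hat u$.

### 2.2 Evaluation criteria

As in [1], with $Z_q(v)=\mathbb E_q[e^v]$, we use
$$\mathcal R_{\mathcal J}(v)=D(p\|q)-\mathbb E_p[v]+\log Z_q(v),\qquad \mathcal R_{\mathcal K}(v)=\mathcal R_{\mathcal J}(v)+Z_q(v)-\log Z_q(v)-1.$$
Both risks are set to $+\infty$ when Eq. (1) has no unique minimizer.

We call the problem *well-specified* if $\tau=0$ and $p_0=p$. Then, for $\|u\|\le1/(2K)$,
$$\mathcal R_{\mathcal K}(v_0+u^\top z)=\mathbb E_p\big[e^{u^\top z}-1-u^\top z\big]=\tfrac12\|u\|^2+O(\|u\|^3),\tag{3}$$
with a constant depending only on $K$. In the Gaussian model, $\mathcal R_{\mathcal J}(v)=\frac12\|\theta-\Delta\|^2$.

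## 3 Finite-sample expansion and consistency

### 3.1 Expansion with clipped weights

Let $W_0$ be the inverse of $\lambda\mapsto\lambda e^\lambda$ on $\mathbb R_+$. To a pair $(w,z)$ we associate
$$\kappa=w\|z\|^2,\qquad \lambda=W_0(\kappa),\qquad a=we^{-\lambda}=\frac{\lambda}{\|z\|^2}.\tag{4}$$
The *clipped weight* $a$ is close to $w$ when $\kappa\ll1$, and grows only logarithmically in $w$ when $\kappa\gg1$. The classical approximation of $\hat u$ is $b-\sum_jw_jz_j$. We replace it by
$$\bar u=b-\sum_{j=1}^na_jz_j.\tag{5}$$
We first state the approximation abstractly, because Section 4.2 applies it around a potential other than $v_\tau$.

**Proposition 1 (Approximate minimizer).** *Let $(w_j,z_j)_{j\le n}$ be independent copies of $(w,z)$, with $w\ge0$ and $z\neq0$. Let $b$ and $\Lambda\succeq0$ be deterministic, and define $F$ and $\bar u$ by Eqs. (2), (4) and (5). Write*
$$\pi[f]=n\,\mathbb E[af],\qquad r^2=\|b-\pi[z]\|^2+\pi[\lambda].$$
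*Assume $r>0$ and that, for some $K\ge2$ and $\eta\ge1/n$,*
$$\sup_{\|u\|=1}\pi\big[e^{|u^\top z|/K}\big]\le K,\qquad\|\pi[zz^\top]+\Lambda-I\|_{\rm op}\le\eta,\qquad\|\pi[\lambda zz^\top]\|_{\rm op}\le\eta.\tag{6}$$
*There is $C_0=C_0(K)$ such that, for every $A\ge1$ with $C_0A^3(\sqrt\eta+r)\le1$, with probability at least $1-5/A^2$, the function $F$ has a unique minimizer $\hat u$, and*
$$\|\bar u\|\le Ar,\qquad\|\hat u-\bar u\|\le C_0A^3(\sqrt\eta+r)\,r.$$

**Proof sketch.** The full proof is in Appendix A. The vector $u^{(j)}=\bar u+a_jz_j$ is independent of observation $j$, and Eq. (4) gives the exact identity
$$w_je^{\bar u^\top z_j}=a_je^{z_j^\top u^{(j)}}.\tag{7}$$
At $\bar u$, each raw weight is thus replaced by its clipped version, multiplied by a leave-one-out factor. These factors can be controlled by low-order moments, with no upper bound on the empirical Hessian.

We return to Section 2.1 and view $\kappa$ and $\lambda$ as functions of $x$, with $w=e^{v_\tau(x)}/n$. The key quantity is
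$$\delta=\mathbb E_{p_\tau}[\min(1,\kappa)].$$
To discard regions that the sample is unlikely to visit, we also define, for a measurable set $S$,
$$\delta_S=\mathbb E_{p_\tau}\big[\min(1,\kappa)1_S+1_{S^c}\big],\qquad r_S^2=\big\|\varepsilon_p+\mathbb E_{p_\tau}[(1-e^{-\lambda}1_S)z]\big\|^2+\mathbb E_{p_\tau}[\lambda e^{-\lambda}1_S].$$
For $S=\mathbb R^m$, we have $\delta_S=\delta$, and $r_S^2$ is within $1/n$ of $\mathbb E[\|\bar u\|^2\mid\varepsilon_p]$.

**Theorem 1 (Clipped expansion).** *Under Assumption 1, let $\omega_S=\|\varepsilon_p\|+\sqrt{\delta_S}\log(e/\delta_S)$. Conditionally on the $p$-sample, for every $A\ge1$ with $CA^3\omega_S\le1$, with probability at least $1-5/A^2-n\,q(S^c)$, the estimator exists, is unique, and*
$$\|\bar u\|\le Ar_S,\qquad\|\hat u-\bar u\|\le CA^3\omega_S\,r_S.$$
*Moreover, $r_S\le\|\varepsilon_p\|+C\sqrt{\delta_S}$.*

**Proof.** Suppose $0\le f\le1$, $\mathbb E_{p_\tau}[f]\le\delta_S$ and $\|u\|=1$. Splitting at $|u^\top z|=2K\log(e/\delta_S)$ and using Assumption 1 gives
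$$\mathbb E_{p_\tau}\big[f\,|u^\top z|^i\big]\le C\delta_S\log^i(e/\delta_S),\qquad i=1,2.\tag{8}$$
We apply Proposition 1 with $w1_S$ in place of $w$. This changes $F$ and $\bar u$ with probability at most $n\,q(S^c)$, and it gives $\pi=e^{-\lambda}1_Sp_\tau$ and $r=r_S$.

Both $1-e^{-\lambda}$ and $\lambda e^{-\lambda}$ are at most $\min(1,\kappa)$. Eq. (8) therefore applies to $f=1-e^{-\lambda}1_S$ and to $f=\lambda e^{-\lambda}1_S$. It yields the bound on $r_S$, and Eq. (6) with $\eta=C\delta_S\log^2(e/\delta_S)$. Finally, $\|z\|\ge1$ and $p_\tau(e^{v_\tau}\le1/2)\le1/2$. Hence $\delta_S\ge1/(4n)$, and $\eta\ge1/n$ if $C\ge4$. ∎

In a well-specified problem, $\mathbb E\|\varepsilon_p\|^2=\alpha_p$. Theorem 1 and Eq. (3) then give
$$\mathcal R_{\mathcal K}(\hat v)=O_{\mathbb P}(\alpha_p+\delta)\qquad\text{whenever }\alpha_p+\delta\to0.\tag{9}$$
The classical expansion has $\mathbb E_p[\kappa]$ in place of $\delta$. That quantity equals $e^s(m+1+s)/n$ in the Gaussian model, and it can be infinite for other log-concave distributions.

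### 3.2 Necessary and sufficient condition for consistency

**Theorem 2 (Consistency).** *Consider well-specified problems satisfying Assumption 1 with a common $K$, where $n_q\to\infty$ and $m,n_p,p,q$ vary arbitrarily. Then $\mathcal R_{\mathcal K}(\hat v)\to0$ in probability if and only if $\alpha_p\to0$ and $\delta\to0$. If the distributions $q$ are log-concave, then $\delta\to0$ if and only if*
$$\alpha_q\,\frac{dp}{dq}(x)\to0\quad\text{in probability, for }x\sim p.\tag{10}$$

Sufficiency is Eq. (9), and the rest is proved in Appendix B.

**Sample complexity.** For log-concave $q$, the variable $\log(dp/dq)$ is log-concave under $p$. By Grünbaum's inequality [21], it is at least its mean $D(p\|q)$ with probability at least $1/e$. Thus $n_q\gg me^{D(p\|q)}$ is always necessary. By Chebyshev's inequality, Eq. (10) holds as soon as
$$\log(n_q/m)-D(p\|q)\gg1+\operatorname{Var}_p\big(\log(dp/dq)\big)^{1/2}.$$

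**Link with weighted chi-square divergences.** The spectral estimator is built from
$$\chi^2_\rho=\int\frac{(dp/dq-1)^2}{\rho\,dp/dq+1-\rho}\,dq,\qquad\text{which satisfies}\qquad\rho+\rho(1-\rho)^2\chi_\rho^2=\mathbb E_p\Big[\frac{\rho\,dp/dq}{\rho\,dp/dq+1-\rho}\Big].$$
Eq. (10) is therefore equivalent to $\alpha_q(1+\chi^2_{\alpha_q})\to0$. In the Gaussian model, the first-order term $\alpha_qe^s$ equals $\alpha_q(1+\chi_0^2)$. Clipping replaces the Pearson divergence by the weighted divergence at $\rho=\alpha_q$.

## 4 Gaussian location model with growing signal

We now take $\tau=0$ in the Gaussian model, set $\sigma=\sqrt s$, and define $t$ by
$$n_q=m\exp(s/2+t\sigma).$$
We write $x-\Delta=(h,g)$, where $h$ is the coordinate along $e_\Delta=\Delta/\sigma$ and $g\in\mathbb R^{m-1}$. Then $h\sim\mathcal N(0,1)$ under $p$, $h\sim\mathcal N(-\sigma,1)$ under $q$, and
$$k:=\alpha_q\,\frac{dp}{dq}=e^{\sigma(h-t)}.\tag{11}$$
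When $s\to\infty$ and $\alpha_p\to0$, Theorem 2 shows that $\mathcal R_{\mathcal K}(\hat v)\to0$ if and only if $t\to\infty$. Below, $\varphi$ and $\Phi$ are the standard Gaussian density and distribution function.

### 4.1 Exact risk above the threshold

**Theorem 3 (Three phases).** *Assume $s\to\infty$, $\alpha_p\to0$, and*
$$\frac{\log(n_q/m)}s\to\gamma\in(1/2,\infty),\qquad\frac{\log m}s\to\nu\in(0,\infty].$$
*Assume that the minimum $\omega=\min\{1,\ \gamma-\frac12,\ \sqrt{2(\gamma+\nu)}-1\}$ is attained by only one of its three terms. Then $\mathcal R_{\mathcal J}(\hat v)$ and $\mathcal R_{\mathcal K}(\hat v)$ are both equal to*
$$\frac{1+o_{\mathbb P}(1)}2\,(\alpha_p+Q),\qquad Q=\frac1m\sum_{j=1}^nW_0\Big(\alpha_q\frac{dp}{dq}(y_j)\Big)^2,$$
*and $Q$ behaves as follows.*

*(a) Classical phase. If $\omega=1$, let $V=\alpha_qe^s$. Then $Q/V\to1$ in probability.*

*(b) Clipped phase. If $\omega=\gamma-\frac12$, let $V=\varphi(t)/\sigma$. Then $Q/V\to2\,\Gamma(1-\omega)(1+\omega)^{\omega-2}$ in probability.*

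*(c) Extreme-value phase. If $\omega=\sqrt{2(\gamma+\nu)}-1$, let $h_*=\Phi^{-1}(1-1/n)-\sigma$ and $V=e^{2\sigma(h_*-t)}/m$. Then $Q/V$ converges in distribution to $\sum_{i\ge1}T_i^{-2/(1+\omega)}$, where $(T_i)$ is a unit-rate Poisson process on $\mathbb R_+$.*

*In all three cases, $-s^{-1}\log V\to\gamma-1+\frac12(1-\omega)^2>0$.*

The proof is in Appendix C. The case $\nu=\infty$ corresponds to the order of limits in [1], where the dimension grows first. In that case, the term $\alpha_qe^s$ is correct for $\gamma>3/2$ and exponentially too large for $\gamma<3/2$. For $1/2<\gamma<1$ it diverges exponentially, while the true contribution of the $q$-sample vanishes exponentially.

### 4.2 Critical window

For $G\sim\mathcal N(0,1)$, let
$$\Psi(\xi)=\xi+\frac{\varphi(\xi)}{\Phi(\xi)}=\mathbb E[\xi-G\mid G\le\xi].$$
Its derivative is $\operatorname{Var}(G\mid G\le\xi)>0$, and it is an increasing bijection from $\mathbb R$ onto $(0,\infty)$.

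**Theorem 4 (Critical profile).** *Assume $s\to\infty$, $\alpha_p\to0$ and $t\to t_0\in\mathbb R$, with $m\ge1$ varying arbitrarily. If $t_0>0$, let $\xi=\Psi^{-1}(t_0)$ and $B=\varphi(\xi)/\Phi(\xi)$. Then, in probability,*
$$\|\hat\theta-\Delta-Be_\Delta\|\to0,\qquad\mathcal R_{\mathcal J}(\hat v)\to\frac{B^2}2,\qquad\mathcal R_{\mathcal K}(\hat v)\to\frac{B^2}2+\frac1{\Phi(\xi)}+\log\Phi(\xi)-1.$$
*If $t_0\le0$, both risks tend to $+\infty$ in probability.*

**Proof.** There are three steps.

*Step 1: change of expansion point.* Fix any $\xi\in\mathbb R$ and set $B=t_0-\xi$. Let $\tilde p=\mathcal N(\Delta+Be_\Delta,I)$. Under $\tilde p$, the event $\{h\le t_0\}$ has probability $\Phi(\xi)$. Conditionally on it, $h$ has mean $\mu=t_0-\Psi(\xi)$ and variance $\Psi'(\xi)$.

Define the affine potential $v^\circ$ by $e^{v^\circ}q=\tilde p/\Phi(\xi)$, and redefine
$$w=e^{v^\circ}/n,\qquad z=\big(1,\ (h-\mu)/\sqrt{\Psi'(\xi)},\ g\big).$$
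Consider Eq. (1) with $\hat\mu_p$ replaced by $\hat\mu_p+\mu e_\Delta$. In the coordinates $v=v^\circ+u^\top z$, it takes the form of Eq. (2), with $\Lambda=0$ and $\|b-e_0\|\to0$ in probability. We condition on the $p$-sample.

*Step 2: clipping becomes truncation.* In Proposition 1, we have $\pi=e^{-\lambda}\tilde p/\Phi(\xi)$. The first condition of Eq. (6) holds with $K$ depending only on $\xi$.

Under $\tilde p$, both $\|z\|^2/m$ and its inverse are bounded in probability, uniformly in $m$. Eq. (11) then gives $\log\kappa=\sigma(h-t)+O_{\mathbb P}(1)$. The bounded variables $e^{-\lambda}-1_{h\le t_0}$ and $\lambda e^{-\lambda}$ thus tend to zero in probability, and hence in $L_2(\tilde p)$.

Under $\tilde p(\cdot\mid h\le t_0)$, the vector $z$ has mean $e_0$ and second-moment matrix $I$. By the Cauchy–Schwarz inequality, Eq. (6) holds with $\eta\to0$, and $r\to0$. Proposition 1 gives $\hat u\to0$. The coefficient $\hat\theta_\xi$ of the shifted problem therefore satisfies, in probability,
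$$\|\hat\theta_\xi-\Delta-(t_0-\xi)e_\Delta\|\to0.\tag{12}$$

*Step 3: choice of $\xi$.* If $t_0>0$, take $\xi=\Psi^{-1}(t_0)$. Then $\mu=0$, $B=\varphi(\xi)/\Phi(\xi)$, and $\hat\theta_\xi=\hat\theta$. Moreover, $Z_q(\hat v)=\mathbb E_{\tilde p}[e^{\hat u^\top z}]/\Phi(\xi)\to1/\Phi(\xi)$, which gives both risks.

If $t_0\le0$, then $\mu<0$ for every $\xi$. When $\hat\theta$ exists, the gradient of the convex function $\theta\mapsto\log\sum_je^{\theta^\top y_j}$ equals $\hat\mu_p$ at $\hat\theta$ and $\hat\mu_p+\mu e_\Delta$ at $\hat\theta_\xi$. Monotonicity of this gradient gives $e_\Delta^\top\hat\theta\ge e_\Delta^\top\hat\theta_\xi$. We conclude from Eq. (12) by letting $\xi\to-\infty$. ∎

In the window, the estimator behaves as if $q$ had no mass on $\{h>t_0\}$, and it overshoots along $\Delta$ to match the mean of $p$. Its fluctuations vanish. For example, at $t_0=\sqrt{2/\pi}$ we get $\mathcal R_{\mathcal J}\to1/\pi$ and $Z_q(\hat v)\to2$.

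## 5 Comparisons between estimators

The spectral potential of [1, Section 2.3] is
$$\hat v_{\rm spec}=\int_0^12(1-\rho)\Big[f_\rho-\frac\rho2f_\rho^2\Big]d\rho,\qquad f_\rho(x)=\hat\Delta^\top(\hat M(\rho)+\zeta I)^{-1}(x-\hat\mu(\rho)).$$
Here $\hat\Delta=\hat\mu_p-\hat\mu_q$, $\hat\mu(\rho)=\rho\hat\mu_p+(1-\rho)\hat\mu_q$, and $\hat M(\rho)=\rho\hat C_p+(1-\rho)\hat C_q+\rho(1-\rho)\hat\Delta\hat\Delta^\top$, with $\hat C_p$ and $\hat C_q$ the sample covariances.

**Proposition 2 (Spectral risk at strong signal).** *In the Gaussian model, if $\alpha_p,\alpha_q\to0$, then with probability tending to one, for all $\zeta\ge0$,*
$$\mathcal R_{\mathcal K}(\hat v_{\rm spec})\ge\frac s2-2\log(2\sigma+2)-2.$$

**Proof.** Gaussian sample covariances are consistent in operator norm when the aspect ratio vanishes [22]. With probability tending to one, we thus have $\hat C_p,\hat C_q\succeq I/2$, and both sample means are within $1/2$ of their expectations. Then $\mathbb E_p[f_\rho]\le2(\sigma+1)^2$. Since also $f-\rho f^2/2\le1/(2\rho)$,
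$$\mathbb E_p[\hat v_{\rm spec}]\le\int_0^1\min\{4(\sigma+1)^2,1/\rho\}\,d\rho=1+2\log(2\sigma+2).$$
We conclude with $\mathcal R_{\mathcal K}(v)\ge s/2-\mathbb E_p[v]-1$. ∎

Extrapolating the fixed-signal formula would make the variational estimator worse than the zero potential for all $n_q<me^s/s$. In fact, if $s\to\infty$, $\alpha_p\to0$ and $\liminf t>0$, its risk is $O_{\mathbb P}(1)$, by Theorems 2 and 4 applied along subsequences. In the same regime, the spectral risk is at least $(1-o(1))s/2$ for every ridge parameter.

## 6 Conclusion

**Summary.** The variational estimator clips density ratios at about $n_q/m$. For well-specified log-concave models with $\alpha_p\to0$, it is consistent exactly when the ratio at a typical point of $p$ is negligible compared with that level. In the Gaussian model, the required number of observations is governed by $me^{s/2}$, and the failure at the threshold is caused by truncation bias.

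**Extensions.** Theorem 3 leaves out the phase boundaries and the case $\log m=o(s)$, where Theorem 1 still applies but the coordinate along $\Delta$ may contribute to the risk. The necessity in Theorem 2 concerns this estimator only: under a Gaussian assumption, $\hat\mu_p-\hat\mu_q$ needs just $n_p,n_q\gg m$. We do not know whether the product $me^{D(p\|q)}$ is necessary for all estimators that see $p$ only through its mean when $q$ is an unknown log-concave distribution.

## Appendix A. Proof of Proposition 1

The constants $C$ below do not depend on $C_0$, which is chosen large enough at the end.

*Step 1: localization.* We have $\mathbb E\sum_j\|a_jz_j\|^2=\pi[\lambda]\le r^2$ and $\mathbb E\|\bar u\|^2\le r^2$. The event
$$\mathcal E=\Big\{\|\bar u\|\le Ar,\ \sum_j\|a_jz_j\|^2\le A^2r^2\Big\}$$
thus has probability at least $1-2/A^2$. On $\mathcal E$, every $u^{(j)}=\bar u+a_jz_j$ has norm at most $\varrho=2Ar$, and $\varrho\le1/(6K)$ for large $C_0$.

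Let $P$ be the projection onto the centered ball of radius $\varrho$, and set $\ell_j=z_j^\top Pu^{(j)}$. On $\mathcal E$, $\ell_j=z_j^\top u^{(j)}$. Let $\psi$ be the projection of $\mathbb R$ onto $[-1/2,1/2]$. For a vector $d$, write $\xi_j=d^\top z_j$. By Eq. (7), on $\mathcal E$,
$$\nabla F(\bar u+d)=\sum_ja_j\big(e^{\ell_j+\xi_j}-1-\psi(\ell_j)\big)z_j+\Lambda d+R,\qquad R=\sum_ja_j\psi(\ell_j)z_j-(I-\Lambda)\bar u.\tag{13}$$

*Step 2: a scalar inequality.* For all real $\xi$ and $\ell$,
$$\xi\big(e^{\ell+\xi}-1-\psi(\ell)\big)\ge\tfrac16\min(\xi^2,1)-C\ell^4e^{3|\ell|}.\tag{14}$$
To prove this, let $c=\ell-\log(1+\psi(\ell))$, so that $|c|\le\min(6\ell^2,|\ell|+1)$. The left side is $(1+\psi(\ell))\,\xi(e^{\xi+c}-1)$, and $1+\psi(\ell)\in[1/2,3/2]$. If $|\xi|\ge2|c|$, then
$$\xi(e^{\xi+c}-1)\ge|\xi|(1-e^{-|\xi|/2})\ge\tfrac13\min(\xi^2,1).$$
Otherwise, both $\xi^2$ and $|\xi(e^{\xi+c}-1)|$ are at most $6c^2e^{3|c|}$. This proves Eq. (14).

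Let $T=\sum_ja_j\ell_j^4e^{3|\ell_j|}$. Since $Pu^{(j)}$ is independent of observation $j$ and $3\varrho\le1/(2K)$, Eq. (6) gives $\mathbb E[T]\le C\varrho^4$. Thus $T\le CA^6r^4$ with probability at least $1-1/A^2$.

*Step 3: the residual $R$.* Let $X_j=a_j\psi(\ell_j)z_j$, and let $\mathbb E_j$ integrate out observation $j$. The operators $D_j=\mathrm{Id}-\mathbb E_j$ are commuting orthogonal projections in $L_2$. Hence, for $i\ne j$,
$$\mathbb E\langle D_iX_i,D_jX_j\rangle=\mathbb E\langle D_jX_i,D_iX_j\rangle\le\tfrac12\big(\mathbb E\|D_jX_i\|^2+\mathbb E\|D_iX_j\|^2\big).$$
This gives the discrete form of the classical second-moment bound for Skorokhod integrals:
$$\mathbb E\Big\|\sum_jD_jX_j\Big\|^2\le\sum_j\mathbb E\|X_j\|^2+\sum_{i\ne j}\mathbb E\|D_iX_j\|^2.$$
Since $\|X_j\|^2\le a_j\lambda_j\ell_j^2$, the last condition of Eq. (6) bounds the first sum by $\eta\varrho^2$.

For the second sum, let $X_j^{(i)}$ be $X_j$ with $u^{(j)}$ replaced by $u^{(j)}+a_iz_i$. It does not depend on observation $i$, so $D_iX_j^{(i)}=0$. The vector $d_{ij}=Pu^{(j)}-P(u^{(j)}+a_iz_i)$ is independent of observation $j$ and has norm at most $\|a_iz_i\|$. Therefore,
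$$\mathbb E\|D_iX_j\|^2\le\mathbb E\|X_j-X_j^{(i)}\|^2\le\mathbb E\big[a_j\lambda_j(z_j^\top d_{ij})^2\big]\le\frac\eta n\cdot\frac{r^2}n.$$
It follows that $\|\sum_jD_jX_j\|\le3A^2\sqrt\eta\,r$ with probability at least $1-1/A^2$.

Next, $\mathbb E_jX_j=\bar X(Pu^{(j)})/n$, where $\bar X(u)=\pi[\psi(u^\top z)z]$. From $|\psi(\ell)-\ell|\le\ell^2$ and Eq. (6), we get $\|\bar X(u)-(I-\Lambda)u\|\le\eta\|u\|+C\|u\|^2$. On $\mathcal E$,
$$R=\sum_jD_jX_j+\frac1n\sum_j\big[\bar X(u^{(j)})-(I-\Lambda)u^{(j)}\big]+\frac1n(I-\Lambda)\sum_ja_jz_j.$$
Since $0\preceq\Lambda\preceq(1+\eta)I\preceq2I$, the last term has norm at most $Ar/\sqrt n\le A\sqrt\eta\,r$. Altogether, $\|R\|\le CA^2(\sqrt\eta+r)r$.

*Step 4: curvature.* Let $M^2=96K^5$ and $f_u(z)=\min((u^\top z)^2,M^2)$. For unit $u$, Eq. (6) gives $\pi[(u^\top z)^4]\le24K^5$, so that
$$\pi[f_u]+u^\top\Lambda u\ge1-\eta-\pi[(u^\top z)^4]/M^2\ge\tfrac34-\eta.$$
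Each $a_jf_u(z_j)$ is a $2M$-Lipschitz function of $u^\top(a_jz_j)$ that vanishes at zero. Symmetrization and the contraction principle [23, Theorem 4.12] each cost a factor two. With independent random signs, they give
$$\mathbb E\sup_{\|u\|=1}\Big|\sum_ja_jf_u(z_j)-\pi[f_u]\Big|\le8M\,\mathbb E\Big\|\sum_j\pm a_jz_j\Big\|\le8Mr.$$
With probability at least $1-1/A^2$, the supremum is at most $8MA^2r$, which is at most $1/4-\eta$ for large $C_0$. For $0<\|d\|\le1/M$, we have $\min(\xi_j^2,1)\ge\|d\|^2f_{d/\|d\|}(z_j)$. Hence
$$\sum_ja_j\min(\xi_j^2,1)+d^\top\Lambda d\ge\tfrac12\|d\|^2.\tag{15}$$

*Step 5: conclusion.* With probability at least $1-5/A^2$, all the events above hold. Eqs. (13)–(15) then give, for $\|d\|\le1/M$,
$$d^\top\nabla F(\bar u+d)\ge\tfrac1{12}\|d\|^2-CA^6r^4-CA^2(\sqrt\eta+r)r\|d\|.$$
For large $C_0$, the radius $C_0A^3(\sqrt\eta+r)r$ is at most $r\le1/M$, and the right side is positive on the sphere of that radius. The minimum of $F$ over the corresponding ball around $\bar u$ is therefore interior, and it is global by convexity. Eq. (15) implies $\sum_jw_jz_jz_j^\top+\Lambda\succ0$, so $F$ is strictly convex and the minimizer is unique. ∎

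## Appendix B. Proof of Theorem 2

Assume $\mathcal R_{\mathcal K}(\hat v)\to0$ in probability. We compare $\hat u$ with two data-dependent test points.

*Step 1: two inequalities.* Eq. (3) and convexity of the risk imply $\|\hat u\|\to0$ in probability. Let $N(u)=\sum_jw_je^{u^\top z_j}$. Stationarity in the intercept gives $N(\hat u)=1$. For every $U$, the inequality $F(U)\ge F(\hat u)$ then implies
$$N(U)\ge1+b^\top U-\|\hat u\|(1+\|\varepsilon_p\|).\tag{16}$$
Let $c_0=1/(2K)$. There is $C_1=C_1(K)\ge1/c_0$ such that, for all functions $0\le f\le1$ and all $u$,
$$\mathbb E_p[fe^{u^\top z}]\,1_{\|u\|\le c_0}\le\mathbb E_p[f]+u^\top\mathbb E_p[fz]+C_1\|u\|^2.\tag{17}$$
Inside the ball, this is Taylor's formula. Outside it, the right side is nonnegative because $\|\mathbb E_p[fz]\|\le1$. We fix $\beta\in(0,c_0/2]$.

*Step 2: the $p$-sample.* On the event $\{\|\varepsilon_p\|\ge3C_1\beta\}$, take $U=\beta\varepsilon_p/\|\varepsilon_p\|$. Eq. (17) with $f=1$ gives $\mathbb E[N(U)\mid\varepsilon_p]\le1+C_1\beta^2$. By Markov's inequality, $N(U)\le1+2C_1\beta^2$ with conditional probability bounded away from zero. When this happens, Eq. (16) forces $\|\hat u\|\ge C_1\beta^2/(1+3C_1\beta)$. The event therefore has vanishing probability. As $\beta$ is arbitrary, $\|\varepsilon_p\|\to0$ in probability.

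Each coordinate of $\varepsilon_p$ has fourth moment at most $C/n_p^2$, so $\mathbb E\|\varepsilon_p\|^4\le C\alpha_p^2$. By the Paley–Zygmund inequality, $\|\varepsilon_p\|^2\ge\alpha_p/2$ with probability at least $1/(4C)$. Hence $\alpha_p\to0$.

*Step 3: the $q$-sample.* Let $f=\min(1,\kappa)$ and $\xi=fz/\|z\|^2$. Then
$$\|\xi\|\le1,\qquad n\,\mathbb E_q\|\xi\|^2=\mathbb E_p[f^2/\kappa]\le\delta,\qquad n\|\mathbb E_q[\xi]\|=\|\mathbb E_p[(f/\kappa)z]\|\le1.$$
Take $U=-\beta\sum_j(\xi(y_j)-\mathbb E_q[\xi])$, so that $\mathbb E[U]=0$ and $\mathbb E\|U\|^2\le\beta^2\delta$. Let $\mathcal E=\{\|U\|\le c_0/2\}$.

The vector $U^{(j)}=U+\beta\xi(y_j)$ is independent of $y_j$ and has norm at most $c_0$ on $\mathcal E$. It satisfies $\|\mathbb E[U^{(j)}]\|\le\beta/n$, $\mathbb E\|U^{(j)}\|^2\le\beta^2(\delta+n^{-2})$, and $z_j^\top U=z_j^\top U^{(j)}-\beta f(y_j)$. Applying Eq. (17) to the function $e^{-\beta f}\le1-\beta f/2$ gives
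$$\mathbb E[N(U)1_{\mathcal E}]\le1-\beta\delta/2+C_1\beta^2\delta+o(1).$$
On the other hand, $(1+e_0^\top U-N(U))_+1_{\mathcal E}$ is bounded by $2$, and it tends to zero in probability by Eq. (16) and Step 2. Thus
$$\mathbb E[N(U)1_{\mathcal E}]\ge1-\mathbb P(\mathcal E^c)-\mathbb E[\|U\|1_{\mathcal E^c}]-o(1)\ge1-C\beta^2\delta-o(1).$$
For a small enough fixed $\beta$, the two bounds give $\delta\to0$.

*Step 4: log-concave distributions.* The condition $\delta\to0$ means that $\kappa=\alpha_q(dp/dq)\|z\|^2/m\to0$ in $p$-probability. It suffices to show that $\|z\|^2/m$ and its inverse are bounded in probability.

The first claim follows from $\mathbb E_p\|z\|^2=m+1$. For the second, write $z=(1,X)$. A log-concave vector satisfies $\mathbb P(\|X\|\le\epsilon\,\mathbb E\|X\|)\le C\epsilon$ for all $\epsilon>0$ [24]. Since $\mathbb E\|X\|^2=m$ and $\mathbb E\|X\|^4\le Cm^2$, Hölder's inequality gives $\mathbb E\|X\|\ge\sqrt m/C$. ∎

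## Appendix C. Proof of Theorem 3

We have $t/\sigma\to\gamma-1/2$, and in case (c), $h_*/\sigma\to\omega$. Thus $-s^{-1}\log V$ tends to $\gamma-1$, $\omega^2/2$ and $\omega^2-\nu$ in cases (a), (b) and (c). Each limit equals $\gamma-1+(1-\omega)^2/2$, which is at least $\omega^2/2>0$.

*Step 1: limits of $Q$.* We use the following fact. A sum of independent nonnegative terms with mean of order $V$ equals its mean up to $o_{\mathbb P}(V)$, provided the terms above some threshold $o(V)$ contribute $o(V)$ to the mean. This follows from Chebyshev's inequality for the small terms and Markov's inequality for the others. By a change of measure, $\mathbb E[Q]=\mathbb E_p[W_0(k)^2/k]$.

In case (a), a second change of measure gives $\mathbb E[Q]=V\,\mathbb E[(W_0(k)/k)^2]$ with $h\sim\mathcal N(\sigma,1)$. Under this law, $k\to0$ in probability because $\gamma>3/2$. Hence $\mathbb E[Q]\sim V$, and the points with $h>\sigma+\sqrt\sigma$ contribute $o(V)$. Each remaining term is at most $k^2/m\le Ve^{s(2-\gamma+o(1))}/m=o(V)$, since $\gamma+\nu>2$.

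In case (b), the substitution $\xi=\sigma(h-t)$ gives
$$\frac{\mathbb E[Q]}V=\int_{\mathbb R}W_0(e^\xi)^2e^{-(1+t/\sigma)\xi-\xi^2/(2s)}d\xi\to\int_{\mathbb R}W_0(e^\xi)^2e^{-(1+\omega)\xi}d\xi.$$
The convergence is dominated, because $W_0(e^\xi)\le\min(e^\xi,1+|\xi|)$ and $0<\omega<1$. Setting $e^\xi=\lambda e^\lambda$, the limit equals
$$\int_0^\infty\lambda^{-\omega}(1+\lambda)e^{-(1+\omega)\lambda}d\lambda=2\,\Gamma(1-\omega)(1+\omega)^{\omega-2}.$$
The points with $\xi>\sigma$ contribute $o(V)$. Each remaining term is at most $(1+\sigma)^2/m=o(V)$, since $\nu>\omega^2/2$ in this case.

In case (c), the mean measure of the points $\xi_j=\sigma(h_j-h_*)$ gives mass one to $\mathbb R_+$. By Mills' ratio, its density satisfies
$$\frac{n\,\varphi(h_*+\sigma)}\sigma\,e^{-(1+h_*/\sigma)\xi-\xi^2/(2s)}\to(1+\omega)e^{-(1+\omega)\xi}.$$
On each half-line $[-L,\infty)$, these independent points therefore converge to the Poisson process $\big(-\frac{\log T_i}{1+\omega}\big)_i$. Since $\omega<1$, the points below $-L$ contribute $O(e^{-(1-\omega)L/2})$ to the mean of $\sum_je^{2\xi_j}$. This sum thus converges in distribution to $\sum_iT_i^{-2/(1+\omega)}$. Finally, $k(y_j)=e^{\sigma(h_*-t)}e^{\xi_j}$ and $\omega<\gamma-1/2$, so $\max_jk(y_j)\to0$ in probability. Hence $Q=(1+o_{\mathbb P}(1))V\sum_je^{2\xi_j}$.

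*Step 2: application of Theorem 1.* Here $z=(1,h,g)$. Let
$$S_0=\big\{|h|\le m^{1/4},\ \big|\|g\|^2-m\big|\le m^{3/4}\big\}.$$
Since $\nu>0$, both $s$ and $\log n$ are $O(\log m)$. Gaussian and chi-square tail bounds make $p(S_0^c)$ and $q(S_0^c)$ smaller than any power of $1/n$. Uniformly on $S_0$, the ratios $\|z\|^2/m$, $\|g\|^2/m$ and $\kappa/k$ tend to one. So does $\lambda/W_0(k)$, because $W_0$ is increasing, concave, and zero at zero.

We take $S=S_0$ in cases (a) and (b). In case (c), we take $S=S_0\cap\{h\le h_*+L/\sigma\}$ for a fixed $L>0$, so that $n\,q(S^c)\to e^{-(1+\omega)L}$. In all cases, Step 1 gives
$$\mathbb E_p[\lambda e^{-\lambda}1_S]=n\,\mathbb E_q\big[\lambda^2\|z\|^{-2}1_S\big]=O(V).\tag{18}$$
Moreover, for large $s$,
$$\delta_S\le2\,\mathbb E_p[k^\omega]+p(S^c)=2e^{\omega^2s/2-\omega\sigma t}+p(S^c).$$
This is at most $V^{1+o(1)}$ in cases (a) and (b). In case (c), it is at most $e^{-s\omega^2/2+o(s)}$, whose square is $Ve^{-\nu s+o(s)}$. By Eq. (8), in all cases,
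$$\big\|\mathbb E_p[(1-e^{-\lambda}1_S)z]\big\|^2=o(V).\tag{19}$$
Hence $r_S^2=O_{\mathbb P}(\alpha_p+V)$ and $\omega_S\to0$ in probability. Theorem 1, followed by $L\to\infty$ in case (c), gives $\|\hat u-\bar u\|^2=o_{\mathbb P}(\alpha_p+V)$.

*Step 3: norm of $\bar u$.* With $a_j$ replaced by $a_j1_S(y_j)$, the first two coordinates of $\bar u$ have total mean square at most
$$\frac1{n_p}+\big\|\mathbb E_p[(1-e^{-\lambda}1_S)z]\big\|^2+n\,\mathbb E_q[a^2(1+h^2)1_S].$$
On $S$, we have $1+h^2=o(\|z\|^2)$. By Eqs. (18) and (19), this bound is $o(\alpha_p+V)$, so these coordinates are negligible.

For the last $m-1$ coordinates, we condition on all $h_j$ and $\|g_j\|$, and on the norm $c_0$ of the corresponding block of $\varepsilon_p$. This block of $\bar u$ is then $\sum_{j=0}^nc_jU_j$, where $c_j=a_j\|g_j\|$ for $j\ge1$ and the $U_j$ are independent and uniform on the unit sphere. Its squared norm has mean $\sum_jc_j^2$ and variance at most $2(\sum_jc_j^2)^2/(m-1)$.

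By the law of large numbers, $c_0^2=(1+o_{\mathbb P}(1))\alpha_p$. By Step 2, $\sum_{j\ge1}c_j^2=(1+o_{\mathbb P}(1))Q$. Since $V/Q=O_{\mathbb P}(1)$, both $\|\hat u\|^2$ and $\|\hat\theta-\Delta\|^2$ equal $(1+o_{\mathbb P}(1))(\alpha_p+Q)$. The risk formulas of Section 2.2 complete the proof. ∎
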